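# Rigidity of Exponential Turnpikes for Smooth Deterministic Meanfield Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask which measures can be exponential turnpikes of a deterministic meanfield optimal control problem. We assume that the data are $C^\infty$, the dynamics is control-affine, the cost is strongly convex in the control, and the optimal states and costates remain in a compact set. We prove that a state-costate measure which is an exponential turnpike for a non-meagre set of initial measures is a finite sum of Dirac masses, located at hyperbolic equilibria of the one-particle Hamiltonian. No convexity in the measure, controllability or smallness is needed. For fully actuated systems, exponential convergence of the states alone forces finite support. We also show that no finite order of differentiability can replace $C^\infty$. For the controlled geodesic flow of a closed hyperbolic surface, with explicit convex interactions of arbitrarily high finite smoothness, we prove a global exponential turnpike theorem towards the Liouville measure.

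**Keywords:** Meanfield Optimal Control, Exponential Turnpike Property, Rigidity, Metric Entropy, Hyperbolic Dynamics.

**MSC2020 Subject Classification:** 49N80, 49K15, 49Q22, 37D40.

## 1. Introduction

An optimal control problem has the exponential turnpike property when its solutions on $[0,T]$ lie within $c(e^{-\alpha t}+e^{-\alpha(T-t)})$ of a steady state that does not depend on the initial condition. The usual explanation is that this state is a hyperbolic equilibrium of the Pontryagin system [TZ15, TZZ18]. Bonnet-Weill, Colombo, Shishmintsev and Trélat [BCST26] recently applied this method to the meanfield problem

$$
(\mathcal P_{\rm E})\quad\left\{\begin{aligned}
&\min_{(\mu,u)}\ \int_0^T\!\!\int L\big(\mu_t,x,u(t,x)\big)\,d\mu_t(x)\,dt+\varphi(\mu_T),\\
&\ \text{s.t.}\ \ \partial_t\mu_t+\operatorname{div}\big(v(\mu_t,\cdot,u(t,\cdot))\mu_t\big)=0,\qquad \mu_0=\mu^0 .
\end{aligned}\right.
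$$

For a population, a pair $(\bar\mu,\bar u)$ can be steady in two ways.

⋄ Every particle may be at rest, so that $v(\bar\mu,\cdot,\bar u)=0$ holds $\bar\mu$-almost everywhere. This is the case studied in [BCST26].

⋄ The particles may circulate while their distribution is preserved, so that $\operatorname{div}(v(\bar\mu,\cdot,\bar u)\bar\mu)=0$. The corresponding *fully Eulerian* turnpike problem is left open in [BCST26, Section 5].

Both constraints have many diffuse solutions. The question addressed here is whether a diffuse or circulating population can be an exponential turnpike in the absence of noise.

**Overview of contributions.** Our first result, Theorem 3.3, concerns initial measures with $N$ random atoms. To approach a diffuse measure, an optimal control has to split these atoms. We show that for $C^\infty$ data and bounded states and costates, only $N^{o(1)}$ atoms are split appreciably over horizons of order $\log N$. The reason is that each particle solves a control problem in a smooth field, and there are too few such fields to split many random atoms.

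Our main result is the rigidity statement of Theorem 4.2. Suppose that the data are $C^\infty$, that $v$ is affine and $L$ strongly convex in $u$, and that states and costates stay in a compact set. Then a state-costate measure that is an exponential turnpike for a non-meagre set of initial measures is **finitely supported, at rest, and hyperbolic at each atom**. In this class, the divergence constraint therefore yields no new exponential turnpike. The pointwise hyperbolicity provided by the "vertical" hypotheses of [BCST26] is also shown to be necessary. The compactness assumption is automatic for the usual fully actuated problems on a closed manifold, where only the convergence of the states has to be assumed (Corollary 4.5).

Our third result, Theorem 4.7, shows that rigidity fails at every finite order of smoothness. For the controlled geodesic flow of a closed hyperbolic surface with a negative Sobolev cost, all optimal curves obey an exponential turnpike estimate towards the Liouville measure. This turnpike is diffuse and circulating, and no smallness is imposed on the initial measure or the terminal cost.

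**Related works.** Turnpike estimates towards Dirac masses are proved in [GHS24, HZ24], and displacement monotone games are studied in [CM24]. Diffuse exponential turnpikes are known with nondegenerate diffusion [CLLP13], and for one-dimensional first-order games with local coupling [MM22]. For deterministic nonlocal models, see [Car13, BK24, BZ26] for the convergence of time averages, distributions and value functions. Converse turnpike results in finite dimension appear in [FKJB17]. The closest analogues of Theorem 4.2 that we know are static: local minimizers of mildly repulsive interaction energies have zero-dimensional or discrete supports [BCLR13, CFP17].

Several ideas are borrowed. Metric entropy [KT59] was used as an obstruction to controllability in [Shi08], and Theorem 3.3 is in the spirit of the Shapley–Folkman lemma [AE76]. That minimizers are equilibria of a game goes back to [LL07], see also [HS24]. Steering a chaotic system by tiny controls is the targeting principle of [SOGY90].

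**Organization of the paper.** Section 2 fixes the setting. Section 3 bounds the number of atoms that split. Section 4 contains the rigidity theorem and the circulating turnpike. Appendix A proves an estimate on horocycle averages.

## 2. Preliminaries

**State space and measures.** The state space $M$ is either $\mathbb R^d$ or a closed connected Riemannian manifold of dimension $d$. Initial measures belong to $\mathcal P(Q)$, where $Q$ is a closed ball in the first case and $Q=M$ in the second. The Wasserstein distances $W_1\le W_2$ define the same compact topology on $\mathcal P(Q)$. We write $\mathcal P_c$ for compactly supported probability measures, give $T^*M$ the Sasaki metric, and let $\pi:T^*M\to M$ be the projection. Constants denoted by $C$ never depend on $T$.

**Differential calculus.** A flat derivative of a map $G(\mu,y)$, where $\mu\in\mathcal P_c$ and $y$ is finite-dimensional, is a map $\delta G(\mu,y;x)$ such that
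$$G(\mu',y)-G(\mu,y)=\int_0^1\!\!\int\delta G\big((1-s)\mu+s\mu',y;x\big)\,d(\mu'-\mu)(x)\,ds .$$

**Definition 2.1** (Smooth functionals). The map $G$ is of class $\mathcal C^0$ if it is jointly continuous when $\mu$ ranges over the measures carried by any fixed compact set. It is of class $\mathcal C^n$ if, in addition, $\partial_yG$ and $\delta G$ exist and are of class $\mathcal C^{n-1}$. For $\delta G$, the finite-dimensional variable is $(y,x)$.

For example, smooth functions of $y$ and of finitely many integrals of smooth kernels against $\mu^{\otimes j}$ are $\mathcal C^\infty$. By the chain rule, these classes are stable under products, compositions, the implicit function theorem, and integration of a variable against $\mu$. On compact sets, a $\mathcal C^2$ map is $W_1$-Lipschitz, and a $\mathcal C^4$ map satisfies
$$G(\mu',y')-G(\mu,y)=\partial_yG\cdot(y'-y)+\int\delta G\,d(\mu'-\mu)+O\big(|y'-y|^2+W_1(\mu,\mu')^2\big).\tag{2.1}$$

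**Meanfield optimal control.** We work under the following assumptions.

**Hypotheses (H).**

(i) The field $v(\mu,x,u)\in T_xM$ is affine in $u\in\mathbb R^m$.

(ii) There is $c_0>0$ such that $\nabla_u^2L\ge c_0\,\mathrm{Id}$.

(iii) The data $v,L,\varphi$ are of class $\mathcal C^{2k+2}$ for some integer $k\ge2$.

We consider $(\mathcal P_{\rm E})$ over compactly supported curves and square-integrable controls, and use its Lagrangian form. This consists in minimizing
$$\int_0^T\mathbb E\,L(\mu_t,X_t,u_t)\,dt+\varphi(\mu_T),\qquad \dot X_t=v(\mu_t,X_t,u_t),\quad \mu_t=\operatorname{law}(X_t),\quad\mu_0=\mu^0,$$
over processes on arbitrary probability spaces. Every Eulerian pair is realized by a process of equal cost, by the superposition principle [AGS08, Theorem 8.2.1]. Conversely, $u(t,x)=\mathbb E[u_t|X_t=x]$ turns a process into an Eulerian pair of no greater cost. The two forms thus have the same optimal curves $\mu_t$; see also [CLOS22].

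Let $H(\mu,x,p,u)=p\cdot v(\mu,x,u)-L(\mu,x,u)$. Denote its maximum in $u$ by $h(\mu,x,p)$ and its unique maximizer by $\hat u(\mu,x,p)$. For $\nu\in\mathcal P_c(T^*M)$ and $\mu=\pi_\sharp\nu$, set
$$f[\nu](x)=-\int\delta H\big(\mu,\zeta,\hat u(\mu,\zeta);x\big)\,d\nu(\zeta).$$
The *one-particle Hamiltonian* is $h(\mu,x,p)-f[\nu](x)$. Its Hamiltonian vector field is
$$\mathcal V[\nu](x,p)=\big(v(\mu,x,\hat u),\ -\partial_xH(\mu,x,p,\hat u)+df[\nu](x)\big).$$
The maps $\hat u$ and $f$ are $\mathcal C^{2k+1}$, and $\mathcal V$ is $\mathcal C^{2k}$.

**Definition 2.2** (Pontryagin curves). Let $K\subset T^*M$ be compact. A *Pontryagin curve in $K$* is the curve $\nu_t=\operatorname{law}(Z_t)$, $t\in[0,T]$, of a $K$-valued process $Z=(X,\Psi)$ such that
$$\dot Z_t=\mathcal V[\nu_t](Z_t),\qquad \Psi_T=-d_x\delta\varphi(\mu_T;X_T),$$
where $\mu_t=\pi_\sharp\nu_t$. It is *optimal* if $X$, with the control $u_t=\hat u(\mu_t,Z_t)$, is a minimizer.

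These are the conditions of the meanfield maximum principle [AK25], [BCST26, Theorem 2.8]. We cut off $\mathcal V$ outside a neighbourhood of $K$ and write $\Phi_t$ for the flow of $\mathcal V[\nu_t]$, so that $\nu_t=(\Phi_t)_\sharp\nu_0$.

**Lemma 2.3** (A priori compactness). *Let $M$ be closed and $v=v_0(x)+\sum_i u_iv_i(x)$, where the fields are smooth and $v_1,\dots,v_m$ span $TM$. Let $L=\frac12|u|^2+F(\mu)$ with $F,\varphi\in\mathcal C^6$. Then minimizers exist for every $\mu^0$ and $T\ge1$. Each comes from a Pontryagin curve in a compact set $K$ that depends only on the fields and on a bound for $|d_x\delta F|$.*

*Proof.* Let $\mathcal A$ be the action of the Tonelli Lagrangian $\frac12\min\{|u|^2:v(x,u)=\dot x\}$. In terms of the law $P$ of the path, the cost is $\int\mathcal A\,dP+\int_0^TF(\mu_t)\,dt+\varphi(\mu_T)$. The direct method gives a minimizer.

Compare a minimizer $P$ with $(1-\epsilon)P+\epsilon P'$, where $P'$ has the same initial law. This shows that almost every path minimizes
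$$\mathcal A+\int_0^T\delta F(\mu_t;x_t)\,dt+\delta\varphi(\mu_T;x_T)$$
among paths with the same origin. The classical maximum principle provides $\Psi$, with $u_i=\Psi\cdot v_i$. Comparison with a geodesic bounds $\int|u|^2$, hence $\int|\Psi|^2$, on every unit time interval. Since $\big|\frac d{dt}|\Psi|\big|\le C(1+|\Psi|^2)$, we get $|\Psi|\le C$. ∎

## 3. Persistence of atoms along optimal curves

In this section, we show that an optimal control can split only a small proportion of the atoms of a random empirical measure. The compact set $K$ is fixed throughout.

### 3.1 The problem solved by a single particle

The *frozen data* of a Pontryagin curve are
$$b(t,x,a)=v(\mu_t,x,a),\qquad \ell(t,x,a)=L(\mu_t,x,a)+f[\nu_t](x),\qquad g(x)=\delta\varphi(\mu_T;x).$$
For a bounded measurable control $a$, let
$$I(x,a)=\int_0^T\ell(t,y_t,a_t)\,dt+g(y_T),\qquad \dot y_t=b(t,y_t,a_t),\quad y_0=x,$$
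with $I=+\infty$ if $y$ blows up. For $z=(x,p)\in\operatorname{supp}\nu_0$, put $u^z_t=\hat u(\mu_t,\Phi_tz)$. The costate component of $\Phi_tz$ solves the adjoint equation of this problem, with terminal value $-dg$. Therefore
$$d\,I(\cdot,u^z)(x)=-p.\tag{3.1}$$

**Definition 3.1** (Nash curves). A Pontryagin curve is a *Nash curve* if
$$I(\pi z,u^z)\le I(\pi z,a)\quad\text{for all }z\in\operatorname{supp}\nu_0\text{ and all }a.\tag{3.2}$$

**Lemma 3.2** (Optimal curves are Nash curves). *Every optimal Pontryagin curve is a Nash curve. For fixed $T$, the Nash curves in $K$ form a compact subset of $C([0,T],\mathcal P(K))$.*

*Proof.* We use Euclidean notation. If $M$ is closed, embed it in a Euclidean space, extend the data, and extend $\Psi$ by solving the extended adjoint equation. In this proof, the $O$-terms may depend on $T$.

Fix $z\in\operatorname{supp}\nu_0$, a control $a$ with $I(\pi z,a)<\infty$, and a small ball $B$ around $z$. Let $\Omega_\epsilon$ be the intersection of $\{Z_0\in B\}$ with an independent event of probability $\epsilon$. Keep $X_0$, and replace $u$ by $a$ on $\Omega_\epsilon$. Let $X^\epsilon$ be the resulting meanfield trajectory and $\mu^\epsilon_t$ its law. Let $Y$ be the frozen trajectory with the same control, so that $Y=X$ outside $\Omega_\epsilon$.

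Put $\Delta=X^\epsilon-Y$. Since $W_1(\mu_t^\epsilon,\mu_t)\le\mathbb E|\Delta_t|+O(\epsilon)$, Grönwall's lemma shows that $X^\epsilon$ exists on $[0,T]$ for small $\epsilon$, and that $\|\Delta\|_\infty=O(\epsilon)$. Thus, for $\phi\in C^2$,
$$\int\phi\,d(\mu_t^\epsilon-\mu_t)=\mathbb E\big[1_{\Omega_\epsilon^c}\,d\phi(X_t)\cdot\Delta_t\big]+\mathbb E\big[1_{\Omega_\epsilon}(\phi(Y_t)-\phi(X_t))\big]+O(\epsilon^2).\tag{3.3}$$
Outside $\Omega_\epsilon$, the definition of $H$ and (2.1) give
$$L(\mu^\epsilon,X^\epsilon,u)-L(\mu,X,u)=\Psi\cdot\dot\Delta-\partial_xH\cdot\Delta+\int(-\delta H)\,d(\mu^\epsilon-\mu)+O(\epsilon^2).$$
The expectation of the integral over $\Omega_\epsilon^c$ is $\int f[\nu_t]\,d(\mu_t^\epsilon-\mu_t)+O(\epsilon^2)$. Apply (3.3) to $f[\nu_t]$, use $\dot\Psi=-\partial_xH+df$, and add the contribution of $\Omega_\epsilon$. The running cost at time $t$ changes by
$$\frac d{dt}\mathbb E\big[1_{\Omega_\epsilon^c}\Psi_t\cdot\Delta_t\big]+\mathbb E\big[1_{\Omega_\epsilon}\big(\ell(t,Y_t,a_t)-\ell(t,X_t,u_t)\big)\big]+O(\epsilon^2).$$
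The change of the terminal cost is given by (3.3) with $\phi=g$. Since $\Delta_0=0$ and $\Psi_T=-dg(X_T)$, the terms in $\Delta$ cancel. Optimality yields
$$0\le\epsilon\int_B\big(I(\pi\zeta,a)-I(\pi\zeta,u^\zeta)\big)\,d\nu_0(\zeta)+O(\epsilon^2).$$
Dividing by $\epsilon$, letting $\epsilon\to0$ and then shrinking $B$ gives (3.2).

Pontryagin curves in $K$ are uniformly Lipschitz, hence relatively compact. Along a convergent sequence, the flows and the frozen data converge locally uniformly, so the limit is a Pontryagin curve. Each point of its initial support is a limit of points of the approximating supports. Hence (3.2) passes to the limit. ∎

### 3.2 Few atoms can be split

Set $\theta=2(1+d+m)/k$. We say that a Pontryagin curve *$r$-splits* a point $x$ if $\Phi_t(\operatorname{supp}\nu_0\cap T_x^*M)$ has diameter greater than $r$ for some $t\in[0,T]$.

**Theorem 3.3** (Persistence of atoms). *Assume (H), and let $\rho\in\mathcal P(Q)$ have a bounded density. There are constants $C,\Lambda>0$ with the following property. Let $T\ge1$, $N\ge1$, $r\in(0,1]$ and*
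$$n=\Big\lceil CT\big(Ne^{\Lambda T}/r\big)^\theta\Big\rceil .$$
*If $x_1,\dots,x_N$ are independent with law $\rho$, then with probability at least $1-e^{-n}$, every Nash curve in $K$ on $[0,T]$ $r$-splits fewer than $n$ of these points.*

*The constant $\Lambda$ depends only on $M,m,K,c_0$ and local $\mathcal C^6$ bounds for the data. In particular, it does not depend on $k$.*

The event concerns all Nash curves at once, including those that start from $\frac1N\sum_i\delta_{x_i}$. The proof rests on two lemmas. Let $K'$ be the closed unit neighbourhood of $\pi(K)$, and let $U'\subset\mathbb R^m$ be a closed ball containing the values of $\hat u$ on $\mathcal P(\pi K)\times K$.

**Lemma 3.4** (Entropy of the frozen data). *For $\tau\in(0,1]$, the Nash curves in $K$ on $[0,T]$ can be divided into at most $\exp(CT\tau^{-\theta})$ classes, within each of which the frozen data differ by at most $\tau^2$ on $[0,T]\times K'\times U'$.*

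*Proof.* Along a Pontryagin curve, $\frac d{dt}G(\nu_t,y)=\mathcal DG(\nu_t,y)$, where
$$\mathcal DG(\nu,y)=\int d_\zeta\delta G(\nu,y;\zeta)\cdot\mathcal V[\nu](\zeta)\,d\nu(\zeta).$$
The operator $\mathcal D$ maps $\mathcal C^j$ into $\mathcal C^{j-2}$ for $2\le j\le2k+2$. Since $\mathcal P(K)$ is compact, the derivatives of $b,\ell,g$ of order at most $k$ in $(t,x,a)$ are bounded for $(x,a)$ near $K'\times U'$. The bounds are independent of the curve and of $T$.

By [KT59], a bounded subset of $C^k$ on a $D$-dimensional cube is covered by $\exp(C\epsilon^{-D/k})$ sets of uniform diameter $\epsilon$. Apply this with $D=1+d+m$ and $\epsilon$ of order $\tau^2$, in finitely many charts and on $\lceil T\rceil$ unit time intervals. ∎

**Lemma 3.5** (The splitting set of a class). *There is $\Lambda$, with the dependence stated in Theorem 3.3, such that the following holds with $\Xi=e^{\Lambda T/2}$. The flows $\Phi_t$ are $\Xi$-Lipschitz. For $\tau\le1/\Xi$, $\varrho\in(0,1]$ and each class of Lemma 3.4, there is a closed set $\mathcal S\subset M$ such that*
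$$\operatorname{vol}(\mathcal S)\le C\,\Xi\,\tau/\varrho,$$
*and $\operatorname{diam}(\operatorname{supp}\nu_0\cap T_x^*M)<\varrho$ for every $x\notin\mathcal S$ and every curve in the class.*

*Proof.* The Lipschitz bound follows from Grönwall's lemma. Cover $\pi(K)$ by finitely many coordinate cubes, and work in one of them.

Take two curves $\nu,\nu'$ in the class, with frozen costs $I,I'$. Let $z=(x,p)\in\operatorname{supp}\nu_0$ and $z'=(x',p')\in\operatorname{supp}\nu'_0$, with $|x-x'|\le1/\Xi$. Keep the control $u^z$ fixed. Moving the initial point towards $x'$ and changing the frozen data displaces the trajectory by at most $e^{CT}(|x-x'|+\tau^2)$. It therefore stays in $K'$ if $\Lambda$ is large. The second derivative of $I(\cdot,u^z)$ is also at most $e^{CT}$ between $x$ and $x'$. For large $\Lambda$, (3.2) and (3.1) give
$$
\begin{aligned}
I'(x',u^{z'})\le I'(x',u^z)&\le I(x',u^z)+\Xi\tau^2\\
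&\le I(x,u^z)-p\cdot(x'-x)+\Xi\big(|x'-x|^2+\tau^2\big).
\end{aligned}
$$
Adding the symmetric inequality, we obtain
$$(p'-p)\cdot(x'-x)\ge-2\Xi\big(|x'-x|^2+\tau^2\big).\tag{3.4}$$

Let $\Gamma\subset K$ be the closure of the union of the sets $\operatorname{supp}\nu_0$ over the class. Then (3.4) holds on $\Gamma$ whenever $|x-x'|<1/\Xi$. Let $\mathcal S$ be the closed set of points whose fibre $\Gamma_x$ has diameter at least $\varrho$. For a coordinate vector $\mathbf e$, let $p^+(x)$ and $p^-(x)$ be the maximum and minimum of $p\cdot\mathbf e$ on $\Gamma_x$. Each point of $\mathcal S$ in the cube belongs to one of the sets $\mathcal S_{\mathbf e}=\{p^+-p^-\ge\varrho/C\}$.

Consider a segment parallel to $\mathbf e$ of length less than $1/\Xi$. Let $y_1,\dots,y_l$ be $\tau$-separated points of $\mathcal S_{\mathbf e}$ on it, in increasing order. By (3.4),
$$p^-(y_{j+1})\ge p^+(y_j)-4\Xi|y_{j+1}-y_j|.$$
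Summing gives $l\varrho/C\le p^+(y_l)-p^-(y_1)+4\le C$. Taking a maximal such family, we see that $\mathcal S_{\mathbf e}$ meets the segment in a set of length at most $C\tau/\varrho$. Each coordinate line in the cube is covered by $C\Xi$ segments, and Fubini's theorem concludes. ∎

*Proof of Theorem 3.3.* Take $\varrho=r/\Xi$ and $\tau=r/(C_1N\Xi^2)$. A curve can $r$-split only points in the set $\mathcal S$ of its class. If $C_1$ is large, then $N\rho(\mathcal S)\le e^{-2}$. The probability that $\mathcal S$ contains at least $n$ sample points is therefore at most $\binom Nn\rho(\mathcal S)^n\le e^{-2n}$. For a suitable constant in the definition of $n$, there are at most $e^n$ classes by Lemma 3.4. A union bound finishes the proof. ∎

## 4. Exponential turnpike theorems

In this section, we first deduce the rigidity theorem from Theorem 3.3. We then show that its smoothness assumption cannot be replaced by any finite one.

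### 4.1 Rigidity for smooth data

Let $\bar\sigma$ be a probability measure on $M$ or on $T^*M$. For a Pontryagin curve, $\sigma_t$ denotes $\mu_t$ in the first case and $\nu_t$ in the second.

**Definition 4.1** (Exponential turnpikes). The measure $\bar\sigma$ is an *exponential turnpike of rate $\alpha>0$ within $K$* if the following holds for a non-meagre set of $\mu^0\in\mathcal P(Q)$. There is a constant $c$, which may depend on $\mu^0$, such that for each $T\ge1$ some optimal Pontryagin curve in $K$ starting from $\mu^0$ satisfies
$$W_1(\sigma_t,\bar\sigma)\le c\,\varepsilon_T(t)\quad\text{on }[0,T],\qquad \varepsilon_T(t):=e^{-\alpha t}+e^{-\alpha(T-t)}.\tag{4.1}$$

Any nonempty open set of initial measures qualifies. If $\alpha$ and $K$ are also allowed to depend on $\mu^0$, the definition still holds for some fixed pair, because countable unions of meagre sets are meagre.

**Theorem 4.2** (Rigidity of exponential turnpikes). *Assume (H) with $\mathcal C^\infty$ data, and consider exponential turnpikes of rate $\alpha$ within a compact set $K$.*

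*(a) A turnpike $\bar\mu\in\mathcal P(M)$ is carried by a set of Hausdorff dimension zero. Every Pontryagin curve in $K$ that satisfies (4.1) obeys $\mathbb E|\dot X_t|\le C\varepsilon_T(t)^{1/10}$.*

*(b) A turnpike $\bar\nu\in\mathcal P(T^*M)$ has finite support. At each $z\in\operatorname{supp}\bar\nu$,*
$$\mathcal V[\bar\nu](z)=0,\qquad |\operatorname{Re}\lambda|\ge\alpha\ \text{ for every eigenvalue }\lambda\text{ of }D_z\mathcal V[\bar\nu](z).$$

*(c) If $\partial_uv$ is everywhere onto $T_xM$, then a turnpike $\bar\mu\in\mathcal P(M)$ is the projection of a turnpike $\bar\nu$ of rate $\alpha/10$. In particular, it has finite support.*

*For data of class $\mathcal C^{2k+2}$, the same holds, with "dimension at most $s_0$" in (a), provided that*
$$s_0:=\frac{8(1+d+m)}{k}\Big(1+\frac{2\Lambda}\alpha\Big)<\frac1{20}.\tag{4.2}$$

**Remark 4.3** (Static constraints and vertical hypotheses). The first component of $\mathcal V[\bar\nu](z)=0$ is the pointwise constraint $v=0$ of [BCST26]. The matrix $D_z\mathcal V[\bar\nu]$ is the Hamiltonian matrix formed from the multiplication part of their Hessian. Their Hypotheses (ET)-(iv),(v) ensure its hyperbolicity, which part (b) shows to be necessary.

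**Remark 4.4** (Meanfield games). Optimality enters the proof only through (3.2). Take $f=0$ and replace $\delta\varphi$ by a smooth terminal cost $g(\mu,x)$. The same proof then gives Theorem 4.2 for equilibria of first-order meanfield games, with no potential or monotone structure.

*Proof of Theorem 4.2.* The first two steps treat both kinds of turnpike $\bar\sigma$ and prove (a). Steps 3 and 4 prove (b) and (c). It is enough to work under (4.2), since $s_0$ is arbitrarily small for $\mathcal C^\infty$ data. Steps 1 to 3 use only $s_0<1/2$.

*Step 1 – The turnpike has small dimension.* Let $\mathcal F_c$ be the set of $\mu^0$ from which, for every $T\ge1$, some Nash curve in $K$ satisfies (4.1) with constant $c$. By Lemma 3.2, these sets are closed and $\bigcup_{c\in\mathbb N}\mathcal F_c$ is non-meagre. Hence some $\mathcal F_c$ contains a nonempty open set $\mathcal O$. Choose $\rho\in\mathcal O$ with bounded density.

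Fix $s\in(s_0,1/2]$. For small $r$, put $T=\frac4\alpha\log\frac1r$ and $N=\lceil r^{-s}\rceil$. Since $\theta(2+4\Lambda/\alpha)=s_0/2$, the integer $n$ of Theorem 3.3 satisfies
$$n\le CTr^{-s_0/2}\le Cr^{-s/2}.$$
The empirical measure of the sample belongs to $\mathcal O$ with probability tending to one. We can thus choose a sample with this property for which the conclusion of Theorem 3.3 also holds.

For the corresponding Nash curve, $\sigma_{T/2}$ gives mass at least $1-n/N$ to a union of $N$ closed balls of radius $r$. Moreover $W_1(\sigma_{T/2},\bar\sigma)\le2cr^2$. Doubling the radii, we obtain
$$\bar\sigma(E_r^c)\le Cr^{s/2},\qquad E_r\text{ a union of }\lceil r^{-s}\rceil\text{ balls of radius }2r.\tag{4.3}$$
The set $\limsup_jE_{2^{-j}}$ has full measure and Hausdorff dimension at most $s$. Intersecting over a sequence $s\downarrow s_0$ gives a Borel set $E\subset\operatorname{supp}\bar\sigma$ of full measure and dimension at most $s_0$.

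*Step 2 – The particles come to rest.* Consider a Pontryagin curve in $K$ satisfying (4.1). Let $Y$ stand for $X$ or $Z$, so that $\sigma_t=\operatorname{law}(Y_t)$. We claim that
$$\mathbb E|\dot Y_t|\le C\varepsilon_T(t)^{1/10}.\tag{4.4}$$
In charts, $\dot Y$ and $\ddot Y$ are uniformly bounded. We may therefore assume that $r:=\varepsilon_T(t)^{1/2}$ is small, and in particular that $t+1\le T$. Use (4.3) with $s=1/2$, and let $E'$ be the union of the same balls with radius $3r$. By (4.1),
$$\mathbb P(Y_{t'}\notin E')\le Cr^{1/4}\qquad\text{for }t'\in[t,t+1].$$

Suppose that $|\dot Y_t|\ge r^{1/5}$. For a small fixed $c_1>0$, one coordinate of $Y$ is then monotone on $[t,t+c_1r^{1/5}]$, with speed at least $c_1r^{1/5}$. The time spent in $E'$ during this interval is at most
$$Cr^{-1/2}\cdot r\cdot r^{-1/5}=Cr^{3/10},$$
which is less than half its length. Fubini's theorem gives $\mathbb P(|\dot Y_t|\ge r^{1/5})\le Cr^{1/4}$. This proves (4.4), and completes (a).

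*Step 3 – Hyperbolicity and finiteness.* Let $\bar\sigma=\bar\nu$ and $\bar{\mathcal V}=\mathcal V[\bar\nu]$. Taking $t=T/2\to\infty$ in (4.4) gives $\int|\bar{\mathcal V}|\,d\bar\nu=0$. Thus $\bar{\mathcal V}$ vanishes on $\operatorname{supp}\bar\nu$.

Now take Nash curves starting from $\rho$ and satisfying (4.1), and let $T\to\infty$ along a subsequence. We obtain a curve $\nu_t=(\Phi_t)_\sharp\nu_0$ in $K$, defined for all $t\ge0$ and driven by $\mathcal V[\nu_t]$. It satisfies $\pi_\sharp\nu_0=\rho$ and $W_1(\nu_t,\bar\nu)\le ce^{-\alpha t}$. Consequently,
$$\|\mathcal V[\nu_t]-\bar{\mathcal V}\|_{C^1}+\int|\mathcal V[\nu_t]|\,d\nu_t\le Ce^{-\alpha t}.\tag{4.5}$$
For any $\beta\in(0,\alpha)$, the integral $\int_0^\infty e^{\beta t}|\partial_t\Phi_tz|\,dt$ is therefore finite for $\nu_0$-almost every $z$. For these points, $\Phi_tz$ converges at rate $e^{-\beta t}$ to a limit $z_\infty$. The law of $z_\infty$ is $\bar\nu$.

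Fix $\bar z\in\operatorname{supp}\bar\nu$ and a chart around it, and put $A=D\bar{\mathcal V}(\bar z)$. Suppose that $A$ has an eigenvalue with $|\operatorname{Re}\lambda|<\alpha$. Let $\Pi$ be the spectral projection associated with $\{\operatorname{Re}\lambda\le-\alpha\}$. Since $A$ is Hamiltonian, its spectrum is invariant under $\lambda\mapsto-\lambda$, with multiplicities. Hence
$$\operatorname{rank}\Pi\le d-1.$$
Choose $\beta\in(0,\alpha)$ so that no eigenvalue has real part in $(-\alpha,-\beta]$. Then $A+\beta$ is hyperbolic with stable projection $\Pi$. Every bounded solution of $\dot W=(A+\beta)W+R$ on a half-line $[t_0,\infty)$ satisfies
$$\|W\|_\infty\le C_A\big(|\Pi W(t_0)|+\|R\|_\infty\big).\tag{4.6}$$
This follows by integrating the stable component from $t_0$ and the unstable one from $+\infty$.

Let $\eta>0$ be small. For some integer $j$, the set
$$\Sigma=\big\{z\in\operatorname{supp}\nu_0:\ z_\infty\in E\cap B_\eta(\bar z),\ \ \operatorname{dist}(\Phi_tz,z_\infty)\le je^{-\beta t}\text{ for all }t\big\}$$
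has positive $\nu_0$-measure. Choose $t_0$ so large that $e^{-\alpha t_0}\le\eta$ and $\Phi_t\Sigma\subset B_{2\eta}(\bar z)$ for $t\ge t_0$.

For $z,z'\in\Sigma$ and $t\ge t_0$, put $\zeta=\Phi_tz-z_\infty$, $\zeta'=\Phi_tz'-z'_\infty$, $w=\zeta-\zeta'$ and $\Delta=|z_\infty-z'_\infty|$. By (4.5),
$$
\begin{aligned}
\dot w={}&\big[\bar{\mathcal V}(z_\infty+\zeta)-\bar{\mathcal V}(z_\infty+\zeta')\big]+\big[\bar{\mathcal V}(z_\infty+\zeta')-\bar{\mathcal V}(z'_\infty+\zeta')\big]\\
&+O\big(e^{-\alpha t}(|w|+\Delta)\big).
\end{aligned}
$$
The first bracket is $Aw+O(\eta|w|)$. The second is $O(|\zeta'|\Delta)$, because $\bar{\mathcal V}$ is $C^2$ and vanishes at both $z_\infty$ and $z'_\infty$. Thus
$$|\dot w-Aw|\le C_2\eta|w|+C_je^{-\beta t}\Delta,$$
where $C_2$ is independent of $\eta$ and $j$. Having chosen $\eta$ with $C_AC_2\eta\le1/2$, we apply (4.6) to the bounded function $W=e^{\beta t}w$. This gives
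$$|\Phi_{t_0}z-\Phi_{t_0}z'|\le C\big(|\Pi w(t_0)|+|z_\infty-z'_\infty|\big).$$

Since $\Phi_{t_0}^{-1}$ is Lipschitz, a point $z\in\Sigma$ is a Lipschitz function of $(\Pi\zeta(t_0),z_\infty)$. Hence $\pi(\Sigma)$ is a Lipschitz image of a subset of $\mathbb R^{d-1}\times E$. Its Hausdorff dimension is at most $d-1+s_0<d$, so it is $\rho$-null. This contradicts $\nu_0(\Sigma)>0$.

Every point of $\operatorname{supp}\bar\nu$ thus satisfies the spectral bound. In particular, it is a nondegenerate, hence isolated, zero of $\bar{\mathcal V}$. The support is compact, so it is finite. This proves (b).

*Step 4 – Fully actuated systems.* If $\partial_uv$ is onto, then $h(\bar\mu,x,\cdot)$ is superlinear and
$$\partial_p^2h=\partial_uv\,(\nabla_u^2L)^{-1}\,\partial_uv^\top>0.$$
Its unique minimizer $\bar p(x)$ is therefore $C^1$ in $x$, and $|p-\bar p(x)|\le C|\partial_ph(\bar\mu,x,p)|$ on $K$. Set $\bar\nu=(\mathrm{Id},\bar p)_\sharp\bar\mu$. Since $\dot X_t=\partial_ph(\mu_t,Z_t)$, part (a) yields
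$$W_1(\nu_t,\bar\nu)\le C\big(\mathbb E|\dot X_t|+W_1(\mu_t,\bar\mu)\big)\le C\big(e^{-\alpha t/10}+e^{-\alpha(T-t)/10}\big).$$
Replacing $\alpha$ by $\alpha/10$ multiplies $s_0$ by at most ten. Hence Steps 1 to 3 apply to $\bar\nu$. ∎

**Corollary 4.5** (Separated costs on a closed manifold). *In the setting of Lemma 2.3 with $F,\varphi\in\mathcal C^\infty$, every exponential turnpike $\bar\mu\in\mathcal P(M)$ has finite support. Suppose in addition that $M=\mathbb T^d$, $v=u$, and (4.1) holds with one constant $c$ for all $\mu^0$ near $\bar\mu$. Then $\bar\mu$ is a single Dirac mass.*

*Proof.* The first claim follows from Lemma 2.3 and Theorem 4.2(c). For the second, normalize $\min F=0$ and let $V_T$ be the value function. Moving to a minimizer of $F$ and staying there shows that $V_T\le C$. Hence (4.1) forces $F(\bar\mu)=0$.

Suppose that $\bar\mu$ has two atoms $x_1,x_2$. For large $T$, put $\epsilon=T^{-3}$ and $\mu^\pm=\bar\mu\pm\epsilon(\delta_{x_1}-\delta_{x_2})$. As the support is finite, $W_2^2(\mu^\pm,\bar\mu)\ge c_1\epsilon$ for some $c_1>0$.

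At time $T/2$, the optimal curves from $\mu^\pm$ are within $W_2$-distance $Ce^{-\alpha T/4}$ of $\bar\mu$. Their first halves therefore cost at least $c_1\epsilon/(2T)$. Replacing these halves by Wasserstein geodesics from $\bar\mu$ gives
$$V_T(\bar\mu)\le V_T(\mu^\pm)-\frac{c_1\epsilon}{2T}+CTe^{-\alpha T/4}.$$
On the other hand, reweight an optimal process from $\bar\mu$ by the densities $\frac{d\mu^\pm}{d\bar\mu}(X_0)$. The first-order changes of the cost cancel, so (2.1) gives
$$V_T(\mu^+)+V_T(\mu^-)\le2V_T(\bar\mu)+CT\epsilon^2.$$
Together these inequalities imply $c_1T^{-4}\le CT^{-5}+CTe^{-\alpha T/4}$, which fails for large $T$. ∎

**Remark 4.6** (Hyperbolicity is not sufficient). Take $M=\mathbb R$, $v=u$, $L=\frac12u^2+1-\cos x$ and $\varphi=0$. The measure $\frac12(\delta_0+\delta_{2\pi})$, with zero costate and control, satisfies Hypotheses (ET) of [BCST26]. Yet the optimal curve from any other mixture of these two atoms is constant. When there are several atoms, [BCST26, Theorem 4.8] thus needs a further restriction on $\mu^0$. We do not use that theorem.

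### 4.2 A circulating turnpike in every finite smoothness class

Let $M=\Gamma_0\backslash\mathrm{PSL}_2(\mathbb R)$ be the unit tangent bundle of a closed oriented hyperbolic surface. We identify
$$\mathsf G=\tfrac12\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \mathsf U=\begin{pmatrix}0&0\\1&0\end{pmatrix},\qquad \mathsf S=\begin{pmatrix}0&1\\0&0\end{pmatrix}$$
with left-invariant vector fields, which we take to be orthonormal. They generate the geodesic flow and the two horocycle flows, and
$$[\mathsf G,\mathsf U]=-\mathsf U,\qquad[\mathsf G,\mathsf S]=\mathsf S,\qquad[\mathsf S,\mathsf U]=2\mathsf G.\tag{4.7}$$
All right translations preserve the Liouville probability measure $\mathfrak m$.

For an integer $q\ge0$, let $\|\phi\|_q^2$ be the sum of $\|\mathsf W\phi\|^2_{L^2(\mathfrak m)}$ over all words $\mathsf W$ of length at most $q$ in $\mathsf G,\mathsf U,\mathsf S$. Let $\|\cdot\|_{-q}$ be the dual norm. For $q\ge8$ and $u\in\mathfrak{sl}_2(\mathbb R)\simeq\mathbb R^3$, consider
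$$v(x,u)=(\mathsf G+u)(x),\qquad L=\tfrac12|u|^2+F(\mu),\qquad F(\mu)=\tfrac12\|\mu-\mathfrak m\|_{-q}^2.\tag{4.8}$$
The functional $F$ is a convex pair interaction with kernel $\langle\delta_x-\mathfrak m,\delta_y-\mathfrak m\rangle_{-q}$. By Sobolev embedding it is of class $\mathcal C^{q-2}$, so Lemma 2.3 applies.

**Theorem 4.7** (Global exponential turnpike towards the Liouville measure). *For every integer $q\ge8$, there are $c,\alpha>0$ with the following property. For all $\mu^0\in\mathcal P(M)$, $\varphi\in\mathcal C^6$ and $T\ge1$, every minimizer for the data (4.8) satisfies*
$$W_2(\mu_t,\mathfrak m)+\|\Psi_t\|_{L^2(\mathbb P)}+\|u_t\|_{L^2(\mathbb P)}\le c\big(e^{-\alpha t}+e^{-\alpha(T-t)}\big)\qquad\text{for all }t\in[0,T].$$

**Remark 4.8** (Comparison with the rigidity theorem). The pair $(\mathfrak m,0)$ satisfies the divergence constraint at zero cost, while every pair with $v=0$ costs at least $1/2$. This turnpike is therefore fully Eulerian. For $\varphi=0$, both $K$ and $\Lambda$ can be taken independent of $q$, because $\|\cdot\|_{-q}\le\|\cdot\|_{-8}$. Since (4.2) must fail, the best rate is positive for each $q$ and is $O(1/q)$ as $q\to\infty$.

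The proof uses the following estimate, established in Appendix A. It is essential that the same norm appears on both sides.

**Lemma 4.9** (Horocycle averages). *There is $\gamma\in(0,1]$ with the following property. For $\chi\in C_c^\infty(-1,1)$, define*
$$A_t^\chi\phi(x)=\int\chi(\xi)\,\phi\big(xe^{\xi\mathsf U}e^{t\mathsf G}\big)\,d\xi .$$
*Then $\|A_t^\chi\phi\|_q\le C_{\chi,q}\,e^{-\gamma t}\|\phi\|_q$ for all $q\ge1$, $t\ge0$ and $\phi$ of zero mean. The same holds with $(\mathsf G,\mathsf U)$ replaced by $(-\mathsf G,\mathsf S)$.*

*Proof of Theorem 4.7.* Let $J(t)=\frac12\mathbb E|u_t|^2+F(\mu_t)$. By Lemma 2.3, $|u_t|=|\Psi_t|$ is uniformly bounded, and $J$ is uniformly bounded and Lipschitz. We may assume $T\ge4$. Put
$$\mathcal E(r)=\int_r^{T-r}J(t)\,dt,\qquad j(r)=-\mathcal E'(r)=J(r)+J(T-r).$$
All the competitors below have initial law $\mu_0$ and final law $\mu_T$, so $\varphi$ plays no role.

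*Step 1 – Bridges.* We have
$$\|\mu-\mu'\|_{-q}\le CW_1(\mu,\mu'),\qquad W_2^2(\mu,\mu')\le CW_1(\mu,\mu')\le C\|\mu-\mu'\|_{-q}^{1/q}.\tag{4.9}$$
The first inequality is Sobolev embedding. For the last, mollify a Lipschitz test function at scale $\tau$ to get $W_1\le C\tau+C\tau^{1-q}\|\mu-\mu'\|_{-q}$, and optimize in $\tau$.

Any two measures $\mu,\mu'$ can be joined in unit time at cost at most
$$C\big(W_2^2(\mu,\mathfrak m)+W_2^2(\mu',\mathfrak m)\big).$$
Indeed, take $y_te^{t\mathsf G}$, where $y$ is a random geodesic that transports $\mu$ optimally to the translate of $\mu'$ by $e^{-\mathsf G}$. Joining $\mu_0$ to $\mathfrak m$, following the free flow, and joining $\mathfrak m$ to $\mu_T$ shows that $\mathcal E(0)\le C$.

*Step 2 – Randomization along horocycles.* Fix $r\in[1,T/4]$. Let $\xi$ be independent of the optimal process, with a fixed density $\chi\in C_c^\infty(-1,1)$. On $[0,r]$, define
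$$Y_t=X_te^{\xi w(t)\mathsf U},\qquad w(t)=e^{t-r}\min\{t,1\}.$$
Then $Y_0=X_0$. Since $\operatorname{Ad}(e^{-\tau\mathsf U})\mathsf G=\mathsf G-\tau\mathsf U$, the control of $Y$ is
$$\operatorname{Ad}(e^{-\xi w\mathsf U})u+\xi(\dot w-w)\mathsf U .$$
The second term vanishes for $t>1$ and is $O(e^{-r})$ for $t<1$.

For $|\tau|\le1$, translation by $e^{\tau\mathsf U}$ fixes $\mathfrak m$ and has norm at most $1+C|\tau|$ for $\|\cdot\|_{-q}$. Hence $F(\operatorname{law}Y_t)\le(1+Cw(t))F(\mu_t)$. The cost of $Y$ on $[0,r]$ is thus at most
$$\int_0^r(1+Ce^{t-r})J(t)\,dt+Ce^{-r}.$$

On $[r,(T-1)/2]$, use the zero control, so that $Y_t=X_re^{\xi\mathsf U}e^{(t-r)\mathsf G}$. Lemma 4.9 and duality give
$$\|\operatorname{law}Y_t-\mathfrak m\|_{-q}\le Ce^{-\gamma(t-r)}\|\mu_r-\mathfrak m\|_{-q}.$$
This piece costs at most $CJ(r)$. By (4.9) and $r\le T/4$, its final law has squared $W_2$-distance at most $Ce^{-\gamma r/q}$ from $\mathfrak m$.

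Make the symmetric construction from the final time. Take $X_te^{\xi w(T-t)\mathsf S}$ on $[T-r,T]$, and extend it backwards to time $(T+1)/2$ with zero control. Join the two halves by a bridge from Step 1, gluing the processes along their common marginals. By optimality,
$$\mathcal E(r)\le C_0\Big(j(r)+\int_0^re^{t-r}j(t)\,dt+e^{-\gamma r/q}\Big).\tag{4.10}$$
After increasing $C_0$, this also holds for $r\in[0,1]$, because $\mathcal E(0)\le C$.

*Step 3 – Exponential decay.* Let $\kappa=\min\{\gamma/(2q),1/(6C_0)\}$. For $R\le T/4$, put $\mathcal I=\int_0^Re^{\kappa r}\mathcal E(r)\,dr$. Multiply (4.10) by $e^{\kappa r}$ and integrate over $[0,R]$. Since $\kappa\le1/2$,
$$\mathcal I\le3C_0\int_0^Re^{\kappa r}j(r)\,dr+C=3C_0\big(\mathcal E(0)-e^{\kappa R}\mathcal E(R)+\kappa\mathcal I\big)+C.$$
As $3C_0\kappa\le1/2$, it follows that $\mathcal E(R)\le Ce^{-\kappa R}$.

Given $t$, take $R=\frac12\min\{t,T-t\}$. The interval $[R,T-R]$ contains $t$ and has length at least $2$. Since $J$ is nonnegative, bounded and Lipschitz, $J(t)^2\le C\mathcal E(R)$. Finally, by (4.9), the left-hand side of the desired estimate is at most $CJ(t)^{1/(4q)}$. The theorem follows with $\alpha=\kappa/(16q)$. ∎

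## 5. Conclusion and perspectives

Under (H), with $C^\infty$ data and bounded states and costates, a state-costate exponential turnpike in the sense of Definition 4.1 consists of finitely many motionless hyperbolic clusters. With only finitely many derivatives, a chaotic drift can produce a global turnpike that is diffuse and circulating. Three questions remain open.

⋄ Theorem 4.2 gives necessary conditions. Which configurations with several atoms occur outside the mechanical case of Corollary 4.5?

⋄ The theorem does not exclude exponential convergence from a meagre class of initial measures, such as smooth densities. Can this happen for $C^\infty$ data in a robust way?

⋄ The proof of Theorem 4.7 uses the smoothness of the horocycle foliations. Does the result extend to variable negative curvature?

## Appendix

### A. Proof of Lemma 4.9

It suffices to consider smooth real $\phi$ of zero mean. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2(\mathfrak m)$, and set $n_\tau\phi(x)=\phi(xe^{\tau\mathsf U})$.

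We use the polynomial mixing of horocycle flows on closed hyperbolic surfaces [Rat87]. There are $l\in\mathbb N$ and $a>0$ such that
$$|\langle n_\tau\phi,\psi\rangle|\le C(1+|\tau|)^{-a}\|\phi\|_l\|\psi\|_l$$
for functions of zero mean. Interpolation with the trivial $L^2$ bound gives the same estimate with $l=1$ and some exponent $2\gamma_0\in(0,1)$.

For $\lambda\ge1$ and $\chi\in C_c^\infty(-2,2)$, let $B^\chi=\int\chi(\xi)\,n_{\lambda\xi}\,d\xi$. Expanding the square and using mixing, we get
$$\|B^\chi\phi\|\le C\|\chi\|_\infty\lambda^{-\gamma_0}\|\phi\|_1.\tag{A.1}$$
By (4.7), $\mathsf Gn_\tau=n_\tau(\mathsf G-\tau\mathsf U)$ and $\mathsf Sn_\tau=n_\tau(\mathsf S+2\tau\mathsf G-\tau^2\mathsf U)$. Integration by parts in $\xi$ gives
$$
\begin{aligned}
\mathsf UB^\chi&=-\lambda^{-1}B^{\chi'},\\
\mathsf GB^\chi&=B^\chi\mathsf G+B^{(\xi\chi)'},\\
\mathsf SB^\chi&=B^\chi\mathsf S+2\lambda B^{\xi\chi}\mathsf G+\lambda B^{(\xi^2\chi)'}.
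\end{aligned}\tag{A.2}
$$

We first estimate $B^\chi\mathsf G\phi$ without losing a derivative, by a commutator argument in the manner of [Mou81]. The three fields are skew-symmetric and $\mathsf{SG}=\mathsf{GS}-\mathsf S$, so
$$\langle\mathsf SB^\chi\phi,\mathsf G\phi\rangle=\langle\mathsf GB^\chi\phi+B^\chi\phi,\mathsf S\phi\rangle.$$
By the second identity in (A.2), this is $O(\|\chi\|_{C^1}\|\phi\|_1^2)$. Apply the third identity to $\phi$, pair with $\mathsf G\phi$, divide by $\lambda$ and use (A.1). We obtain
$$|\langle B^{\xi\chi}\mathsf G\phi,\mathsf G\phi\rangle|\le C\|\chi\|_{C^1}\lambda^{-\gamma_0}\|\phi\|_1^2.\tag{A.3}$$

Now fix $\chi\in C_c^\infty(-1,1)$. Then $(B^\chi)^*B^\chi=B^\omega$ for some $\omega\in C_c^\infty(-2,2)$ independent of $\lambda$. Using a smooth cutoff at scale $\eta\in(0,1]$ around zero, write $\omega=\omega_\eta+\xi\chi_\eta$, with $\|\omega_\eta\|_{L^1}\le C\eta$ and $\|\chi_\eta\|_{C^1}\le C\eta^{-2}$. By (A.3),
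$$\|B^\chi\mathsf G\phi\|^2\le C\big(\eta+\eta^{-2}\lambda^{-\gamma_0}\big)\|\phi\|_1^2.$$
Choose $\eta=\lambda^{-\gamma_0/3}$ and set $\gamma=\gamma_0/6$. Together with (A.1), this yields
$$\|B^\chi\phi\|+\|B^\chi\mathsf G\phi\|\le C_\chi\lambda^{-\gamma}\|\phi\|_1.\tag{A.4}$$

Finally, take $\lambda=e^t$. Then $A_t^\chi\phi(x)=(B^\chi\phi)(xe^{t\mathsf G})$, so (A.4) also holds for $A_t^\chi$. The identities (A.2) become
$$
\begin{aligned}
\mathsf UA_t^\chi&=-A_t^{\chi'},\\
\mathsf GA_t^\chi&=A_t^\chi\mathsf G+A_t^{(\xi\chi)'},\\
\mathsf SA_t^\chi&=e^{-t}A_t^\chi\mathsf S+2A_t^{\xi\chi}\mathsf G+A_t^{(\xi^2\chi)'}.
\end{aligned}
$$
By induction, each derivative of $A_t^\chi\phi$ of order at most $q$ is a finite sum of terms of two kinds, with profiles $\psi\in C_c^\infty(-1,1)$ independent of $t$.

The first kind is $e^{-jt}A_t^\psi\mathsf W\phi$, with $j\ge1$ and $\mathsf W$ a word of length at most $q$. Its norm is at most $Ce^{-t}\|\phi\|_q$. The second kind is $A_t^\psi\mathsf G^j\phi$, with $0\le j\le q$. Its norm is at most $Ce^{-\gamma t}\|\phi\|_q$, by (A.4) applied to $\phi$ or to $\mathsf G^{j-1}\phi$.

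This proves the estimate. The triple $(-\mathsf G,\mathsf S,\mathsf U)$ also satisfies (4.7), so the same proof gives the last assertion of the lemma. ∎
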